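# The Iterated Empirical Beta Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Since the empirical beta copula is a genuine copula, one can draw a new sample of size $n$ from it, fit again, and repeat. We show that, in every dimension and for every initial copula, the fit after $nt$ rounds converges to a diffusion on the set of copulas. The same holds for empirical Bernstein copulas whose degree is $n$ divided by a fixed integer. The moment equations of the limit do not close, and their uniqueness depends on the smoothing.

The fit remains consistent if and only if the number of rounds is $o(n)$. After many more than $n$ rounds, it approaches a random copula whose law does not depend on the data. This copula is singular, its Hausdorff dimension is exactly two whatever the number of variables, and none of its coordinates is a function of another one.

*AMS 2020 subject classifications*: 62H05, 62G30, 60J60, 60J68

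*Keywords*: Empirical beta copula, Empirical Bernstein copula, Fleming–Viot process, Model collapse, Permuton

## 1 Introduction

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be a random sample from a continuous distribution on $\mathbb R^d$, $d\ge2$, with copula $C$. Write $R_{i,j}$ for the rank of the $i$th observation in the $j$th coordinate. Segers, Sibuya and Tsukahara [16] defined the empirical beta copula as
$$
\mathbb C_n^\beta(\boldsymbol u)=\frac1n\sum_{i=1}^n\prod_{j=1}^dF_{n,R_{i,j}}(u_j),\qquad \boldsymbol u\in[0,1]^d,
$$
where $F_{n,r}$ is the distribution function of the beta law $\mathcal B(r,n+1-r)$. They showed that it is a genuine copula, that it is easy to sample from, and that it equals the empirical Bernstein copula (Sancetta and Satchell [15]) of degree $n$.

The output of the estimator can therefore serve as its input. Put $\mathbb C_{n,0}=C$, and let $\mathbb C_{n,s}$ be the empirical beta copula of a sample of size $n$ from $\mathbb C_{n,s-1}$. What becomes of the dependence as $s$ grows? Smoothing pulls the fit towards independence, while resampling concentrates it on the descendants of a few observations. We show that the two effects balance, and we describe the resulting dynamics and equilibrium.

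The case $s=2$ is the smoothed bootstrap of Kiriliouk et al. [12]. The deterioration of models trained on their own output is known as model collapse (Shumailov et al. [17]), and Diaz Ramos et al. [5] examine it numerically for a copula-based generator. As far as we know, there is no theory for the empirical beta copula when the number of rounds is unbounded.

Without ranking, repeated resampling with small perturbations leads to the process of Fleming and Viot [10]. Singularity and dimension bounds for such random measures go back to Dawson and Hochberg [2, 3]. With ranking but without smoothing, the closest work is that of Féray and Rivera-Lopez [8, 9]. They duplicate and delete points of a permutation and obtain a diffusion on bivariate copulas, or permutons. In both settings, the evolution of the law of $k$ sampled points involves at most $k$ points, and this identifies the limit.

When ranking and smoothing are both present, the equation for $k$ points involves $k+1$ points, through a second-order term. For $d=2$, we prove that the discrepancy between two solutions on $k$ points is at most $k/(k+1)$ times their discrepancy on $k+1$ points. The product of these factors is zero, which gives uniqueness. The case $d>2$ is then reduced to $d=2$ by running two different smoothing schemes on the same genealogy.

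Section 2 defines the iteration and gives its finite-sample properties. The diffusion limit, Theorem 3.6, is proved in Section 3. Section 4 studies the equilibrium and leads to Theorem 4.4. Section 5 contains some final remarks, and one analytic lemma is proved in the Appendix.

## 2 The iterated empirical beta and Bernstein copulas

We identify a copula with its measure. The set $\mathcal C_d$ of $d$-variate copulas is compact for the supremum distance, which metrizes weak convergence on it. The independence and comonotone copulas are $\Pi$ and $M$. Norms and variances of functions on a cube refer to Lebesgue measure, with $\|\cdot\|$ the $L^2$ norm. The letter $K$ denotes a constant that may change from line to line.

### 2.1 Rules and rounds

A *rule* is a Markov kernel $\kappa$ from $\{1,\dots,n\}$ to $[0,1]$ such that $n^{-1}\sum_r\kappa(r,\cdot)$ is uniform. Given rules $\kappa_1,\dots,\kappa_d$, a *round* takes a copula $C$, draws $\boldsymbol U_1,\dots,\boldsymbol U_n$ from it, computes their ranks, and returns the copula
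$$
\widehat C(\boldsymbol u)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\kappa_j(R_{i,j},[0,u_j]).
$$
To draw a point from $\widehat C$, choose its *parent* $i$ uniformly and then draw the coordinates independently from the $\kappa_j(R_{i,j},\cdot)$.

Throughout, $\theta\ge1$ is a fixed integer and $n=\theta m$. The *Bernstein rule* is
$$
\kappa(r,\cdot)=\mathcal B(r',m+1-r'),\qquad r'=\lceil r/\theta\rceil .
$$
It produces the empirical Bernstein copula of degree $m$, and the empirical beta copula when $\theta=1$. By [16, Proposition 2.5], divisibility of $n$ by $m$ is necessary for that estimator to be a copula. The *checkerboard rule* takes $\kappa(r,\cdot)$ uniform on $[(r-1)/n,r/n]$.

Let $\mathbb C_{n,s}$ be the result of $s$ rounds with the Bernstein rule in all coordinates. Its transition operator is $P_nF(C)=\operatorname E F(\widehat C)$. We write $P_n^\#$ for the corresponding operator under the checkerboard rule.

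### 2.2 Moments and loss of memory

For a function $f$ on $([0,1]^d)^k$, put $F_f(C)=\int f\,\mathrm dC^{\otimes k}$. The $F_f$ with $f$ a polynomial and $k\ge1$ form an algebra $\mathcal A$. By the Stone–Weierstrass theorem, $\mathcal A$ is dense in the continuous functions on $\mathcal C_d$.

When $f=\prod_j\phi_j(u_{1,j},\dots,u_{k,j})$, we write $F_f(C)=\langle\phi_1,\dots,\phi_d\rangle_C$. These brackets, with polynomials $|\phi_j|\le1$, span $\mathcal A$. The argument of each $\phi_j$ is uniform on $[0,1]^k$. Hence, for every $C\in\mathcal C_2$,
$$
|\langle\phi,\psi\rangle_C|\le\min\{\|\phi\|\,\|\psi\|,\ \|\phi\|_1\|\psi\|_\infty\}.\tag{2.1}
$$

Let $R_i(x)$ be the rank of $x_i$ in $x\in[0,1]^n$. For a rule $\kappa$ and a vector $\boldsymbol i\in\{1,\dots,n\}^k$, define
$$
\kappa_{\boldsymbol i}\phi(x)=\int\phi(y)\prod_{a=1}^k\kappa(R_{i_a}(x),\mathrm dy_a).
$$

**Lemma 2.1.** *Let $C_s$ result from $s$ rounds started at $C$, with rule $\kappa^{j,l}$ in coordinate $j$ at round $l$. Let $I_1,\dots,I_{s-1}$ be uniform on $\{1,\dots,n\}^n$ and $I_s$ uniform on $\{1,\dots,n\}^k$, all independent. For bounded $\phi_j$, put $\Phi_j=\kappa^{j,1}_{I_1}\cdots\kappa^{j,s}_{I_s}\phi_j$. Then*
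$$
\operatorname E\langle\phi_1,\dots,\phi_d\rangle_{C_s}=\operatorname E\langle\Phi_1,\dots,\Phi_d\rangle_C .
$$

*Proof.* For $s=1$, condition on the sample and on the parents of the $k$ points drawn from $C_1$. The $d$ coordinates are then independent, which gives the identity. The general case follows by induction. □

This is a discrete version of the function-valued duality in [3]. The random function $\Phi_j$ depends neither on $C$ nor on the rules used in the other coordinates.

**Proposition 2.2.** *If $F=\langle\phi_1,\dots,\phi_d\rangle$ with $|\phi_j|\le1$, then, for all $C\in\mathcal C_d$ and $s\ge1$,*
$$
|P_n^sF(C)-P_n^sF(\Pi)|\le\binom d2\Bigl(\frac{m-1}{m+1}\Bigr)^s .
$$

*Proof.* Put $q=(m-1)/(m+1)$. Regard the Bernstein rule as an operator from $L^2[0,1]$ to $L^2$ of the uniform law on $\{1,\dots,n\}$. Then $\kappa^*\kappa$ is the Bernstein–Durrmeyer operator. It is diagonal in the Legendre basis, with eigenvalues $\prod_{i=1}^l(m-i)/(m+i)$, $l\ge0$ (Derriennic [4]). Thus $\kappa^{\otimes k}$ has squared norm at most $q$ on functions of mean zero.

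For fixed $x$ without ties and uniform $I$, the ranks appearing in $\kappa_I\phi(x)$ are independent and uniform. Therefore
$$
\operatorname E\operatorname{Var}(\kappa_I\phi)\le\operatorname E\Bigl\|\kappa_I\phi-\int\phi\Bigr\|^2\le q\operatorname{Var}(\phi).
$$
By iteration, $\operatorname E\operatorname{Var}(\Phi_j)\le q^s$.

The standard deviation of a product of variables bounded by one is at most the sum of their standard deviations. Splitting off one factor at a time gives
$$
|\langle\Phi_1,\dots,\Phi_d\rangle_C-\langle\Phi_1,\dots,\Phi_d\rangle_\Pi|\le\sum_{j<l}\{\operatorname{Var}(\Phi_j)\operatorname{Var}(\Phi_l)\}^{1/2}.
$$
Take expectations and use Lemma 2.1. □

### 2.3 Iteration without smoothing

The next lemma uses the triangular action on pattern probabilities found in [9].

**Lemma 2.3.** *If $s_n/n$ has a finite limit, then $(P_n^\#)^{s_n}F$ converges uniformly for every continuous $F$ on $\mathcal C_d$.*

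*Proof.* Let $p_{\boldsymbol r}(C)$ be the probability that a sample of size $k$ from $C$ has rank matrix $\boldsymbol r$, and let $\mathcal V_k$ be the span of these functions. They are continuous, because ties have probability zero under every copula. In particular, $P_n$ and $P_n^\#$, whose ranges lie in $\mathcal V_n$, preserve continuity.

The spaces $\mathcal V_k$ are finite-dimensional and increasing. Their union is an algebra, and it separates points because the empirical copula is consistent. It is therefore dense.

The ranks of $k$ draws from a checkerboard fit are determined by the relative ranks of their distinct parents and by independent tie-breaking. Given the partition of the draws by parent, the probability of $\boldsymbol r$ is thus an element of $\mathcal V_k$ that does not depend on $n$. It equals $p_{\boldsymbol r}$ when all parents are distinct. The probabilities of the partitions are polynomials in $1/n$, so $P_n^\#=\mathrm{Id}+Q/n+O(n^{-2})$ on $\mathcal V_k$ for some linear map $Q$. This proves the claim on $\mathcal V_k$. It extends by density, since $P_n^\#$ is a contraction. □

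## 3 Asymptotics for the iterated copulas

We first compute the effect of one round, then prove uniqueness for the resulting equation when $d=2$, and finally combine the two.

### 3.1 One round

Put $h(x,y)=\mathbf 1\{y\le x\}-x$, and fix $\theta_1,\dots,\theta_d\in\{0,\theta\}$. For $f\in C^2(([0,1]^d)^k)$, let $f_{ab}$ be $f$ with the point $\boldsymbol u_b$ replaced by $\boldsymbol u_a$. Define
$$
\mathcal L^{\boldsymbol\theta}F_f(C)=\int\Bigl\{\sum_{a<b}(f_{ab}-f)+\sum_{a,j}\beta_{aj}\,\partial_{aj}f+\frac12\sum_{a,j,b,l}\gamma_{aj,bl}\,\partial_{aj}\partial_{bl}f\Bigr\}\,\mathrm dC^{\otimes k},\tag{3.1}
$$
where $\partial_{aj}=\partial/\partial u_{a,j}$ and
$$
\begin{aligned}
\beta_{aj}&=(1+\theta_j)(\tfrac12-u_{a,j})+\sum_{b\ne a}h(u_{a,j},u_{b,j}),\\
\gamma_{aj,bl}&=\int h(u_{a,j},y_j)\,h(u_{b,l},y_l)\,\mathrm dC(\boldsymbol y)+\theta_j\,u_{a,j}(1-u_{a,j})\,\mathbf 1\{(a,j)=(b,l)\}.
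\end{aligned}
$$
The function (3.1) is continuous in $C$, since it is the integral against $C^{\otimes(k+1)}$ of a bounded function that is continuous away from ties. We write $\mathcal L$ when all $\theta_j=\theta$ and $\mathcal L^0$ when all $\theta_j=0$.

**Proposition 3.1.** *Use the Bernstein rule in the coordinates with $\theta_j=\theta$ and the checkerboard rule in the others. Then, for $F\in\mathcal A$,*
$$
\sup_{C\in\mathcal C_d}\bigl|n\{\operatorname EF(\widehat C)-F(C)\}-\mathcal L^{\boldsymbol\theta}F(C)\bigr|\to0 .
$$

*Proof.* Let $F=F_f$, and draw $\boldsymbol Z_1,\dots,\boldsymbol Z_k$ from $\widehat C$. Their parents are distinct with probability $1-\binom k2/n+O(n^{-2})$. On this event we may suppose that the parents are $1,\dots,k$.

Given the sample, the $Z_{a,j}$ are then independent with means $\mu_{aj}=(R_{a,j}+e_{aj})/(n+\theta_j)$. Here $e_{aj}=-1/2$ for the checkerboard rule, and $e_{aj}=\theta\lceil R_{a,j}/\theta\rceil-R_{a,j}$ for the Bernstein rule. Their variances are $\theta_j\mu_{aj}(1-\mu_{aj})/n+O(n^{-2})$, and their third absolute central moments are $O(n^{-3/2})$. Moreover,
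$$
(n+\theta_j)(\mu_{aj}-U_{a,j})=1+e_{aj}-(1+\theta_j)U_{a,j}+\sum_{i\ne a}h(U_{a,j},U_{i,j}).
$$

Now condition only on $\boldsymbol U_1,\dots,\boldsymbol U_k$. The terms with $i>k$ are bounded, centered, and independent over $i$. The rank $R_{a,j}$ is a shifted Binomial$(n-k,U_{a,j})$ variable, so it is asymptotically uniform modulo $\theta$. Hence the conditional mean of $e_{aj}$ is $(\theta_j-1)/2$, up to an error dominated by a bounded function of $U_{a,j}$ that tends to zero on $(0,1)$. As $U_{a,j}$ is uniform, this error tends to zero in $L^1$, uniformly in $C$.

It follows that the differences $Z_{a,j}-U_{a,j}$ have conditional means $\beta_{aj}/n$ and mixed second moments $\gamma_{aj,bl}/n$, up to errors that are uniformly $o(1/n)$ in $L^1$. Their third absolute moments are $O(n^{-3/2})$. Taylor's formula gives the last two terms of (3.1).

For each $a<b$, the event that only $\boldsymbol Z_a$ and $\boldsymbol Z_b$ share a parent has probability $1/n+O(n^{-2})$. On it, the mean of $f(\boldsymbol Z_1,\dots,\boldsymbol Z_k)$ is $\int f_{ab}\,\mathrm dC^{\otimes k}+O(n^{-1/2})$. This gives the first term. The remaining events have probability $O(n^{-2})$. □

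For a linear functional $\ell(C)=\int f\,\mathrm dC$, formula (3.1) yields
$$
\mathcal L\ell^k=k\ell^{k-1}\mathcal L\ell+\binom k2\ell^{k-2}\sigma_f^2,\qquad
\sigma_f^2(C)=\operatorname{Var}\Bigl\{f(\boldsymbol U)+\sum_j\tilde f_j(U_j)\Bigr\},\tag{3.2}
$$
where $\boldsymbol U\sim C$ and $\tilde f_j(y)=\int h(u_j,y)\,\partial_jf(\boldsymbol u)\,\mathrm dC(\boldsymbol u)$. Thus the diffusion coefficient of $\ell$ is the usual asymptotic variance of the corresponding rank statistic. As an example of the drift, Spearman's $\rho$ satisfies $\mathcal L\rho=3\tau-(3+2\theta)\rho$, where $\tau$ is Kendall's coefficient.

### 3.2 Uniqueness for two variables

Let $d=2$. For a smooth function $\phi$ on $[0,1]^k$, let $\Theta_{ab}\phi$ be the function of $k-1$ variables obtained by setting $x_b=x_a$. Put $g_{ab}=x_a\wedge x_b-x_ax_b+\theta\,x_a(1-x_a)\mathbf 1\{a=b\}$, and define
$$
\begin{aligned}
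A\phi(x,y)&=\sum_ah(x_a,y)\,\partial_a\phi(x),\qquad
\mathcal D(\phi)=\sum_a\int x_a(1-x_a)(\partial_a\phi)^2,\\
L\phi&=\frac12\sum_{a,b}\partial_b(g_{ab}\,\partial_a\phi)+\frac12\sum_{a\ne b}h(x_a,x_b)\,\partial_a\phi-\frac{k(k-1)}4\,\phi .
\end{aligned}
$$
Note that $A\phi$ is a function of $k+1$ variables. We have $\int_0^1h(x,y)h(x',y)\,\mathrm dy=x\wedge x'-xx'$, and $\partial_bg_{ab}=h(x_a,x_b)$ for $a\ne b$. Hence (3.1) becomes
$$
\mathcal L\langle\phi,\psi\rangle=\langle L\phi,\psi\rangle+\langle\phi,L\psi\rangle+\langle A\phi,A\psi\rangle+\sum_{a<b}\langle\Theta_{ab}\phi,\Theta_{ab}\psi\rangle.\tag{3.3}
$$
Integration by parts, together with $\int_0^1h(x,y)w'(x)\,\mathrm dx=\int_0^1w-w(y)$ applied to $w=\phi^2$, gives
$$
-2\int\phi\,L\phi=\theta\,\mathcal D(\phi)+\|A\phi\|^2+\sum_{a<b}\|\Theta_{ab}\phi\|^2 .\tag{3.4}
$$
By the Cauchy–Schwarz inequality,
$$
\|A\phi\|^2\le k\,\mathcal D(\phi).\tag{3.5}
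$$

Let $V$ be the completion of $C_c^\infty=C_c^\infty((0,1)^k)$ for the norm $\{\|\phi\|^2+\mathcal D(\phi)\}^{1/2}$. The following lemma is proved in the Appendix.

**Lemma 3.2.** *The maps $A$ and $\Theta_{ab}$ extend continuously from $V$ to $L^2$. The operator $L$ on $C_c^\infty$ has an extension, with domain $\operatorname{Dom}(L)\subset V$, that generates an analytic contraction semigroup on $L^2$ and has the following properties.*

(i) *Identity (3.4) holds on $\operatorname{Dom}(L)$.*

(ii) *$\|e^{sL}\phi\|_\infty\le\|\phi\|_\infty$ for $s\ge0$.*

(iii) *For bounded $\phi\in\operatorname{Dom}(L)$, there are uniformly bounded $\phi_i\in C_c^\infty$ with $\phi_i\to\phi$ in $V$ and $L\phi_i\to L\phi$ in $L^1$.*

**Proposition 3.3.** *A weakly continuous family $(\nu_t)_{t\ge0}$ of probability measures on $\mathcal C_2$ that satisfies*
$$
\nu_t(F)=\nu_0(F)+\int_0^t\nu_s(\mathcal LF)\,\mathrm ds,\qquad F\in\mathcal A,\tag{3.6}
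$$
*is determined by $\nu_0$.*

The proof resembles the energy estimate for Wiener chaos expansions in Le Jan and Raimond [13]. Here, however, each step adds a variable and weakens the estimate.

*Proof.* Take two solutions with the same initial value, and put $b_t(\phi,\psi)=\int\langle\phi,\psi\rangle\,\mathrm d(\nu_t-\nu_t')$. By (2.1), this is a bilinear form on $L^2([0,1]^k)$ of norm at most $2$, and it is continuous in $t$ for fixed arguments. Let $\Delta_k\le2$ be the supremum of its norm over $t\ge0$, and set $\Delta_0=0$.

By (3.3) and (3.6),
$$
\frac{\mathrm d}{\mathrm dt}b_t(\phi,\psi)=b_t(L\phi,\psi)+b_t(\phi,L\psi)+b_t(A\phi,A\psi)+\sum_{a<b}b_t(\Theta_{ab}\phi,\Theta_{ab}\psi)
$$
for polynomials, and hence for $C^2$ functions. By Lemma 3.2(iii), the integrated equation extends to bounded $\phi,\psi\in\operatorname{Dom}(L)$. Indeed, (2.1) gives
$$
|\langle L\phi_i,\psi_i\rangle_C-\langle L\phi,\psi\rangle_C|\le\|L\phi_i-L\phi\|_1\|\psi_i\|_\infty+\|L\phi\|\,\|\psi_i-\psi\|\to0
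$$
uniformly in $C$. The second term is treated in the same way, and the last two converge by continuity of $A$ and $\Theta_{ab}$ on $V$.

Now let $\phi,\psi$ be bounded, and put $\phi_s=e^{sL}\phi$ and $\psi_s=e^{sL}\psi$. For $s>0$ these are bounded elements of $\operatorname{Dom}(L)$, continuously differentiable in $L^2$ and continuous in $V$. Differentiate $s\mapsto b_{t-s}(\phi_s,\psi_s)$ on $(0,t)$. The terms containing $L$ cancel, and $b_0=0$, so
$$
b_t(\phi,\psi)=\int_0^t\Bigl\{b_{t-s}(A\phi_s,A\psi_s)+\sum_{a<b}b_{t-s}(\Theta_{ab}\phi_s,\Theta_{ab}\psi_s)\Bigr\}\,\mathrm ds .
$$
On the other hand, integrating $-\frac{\mathrm d}{\mathrm ds}\|\phi_s\|^2$ and using (3.4) and (3.5), we get
$$
\int_0^\infty\Bigl\{\frac{k+\theta}{k}\,\|A\phi_s\|^2+\sum_{a<b}\|\Theta_{ab}\phi_s\|^2\Bigr\}\,\mathrm ds\le\|\phi\|^2,
$$
and likewise for $\psi$. Bounded functions are dense in $L^2$, so the Cauchy–Schwarz inequality yields
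$$
\Delta_k\le\max\Bigl\{\frac k{k+\theta}\,\Delta_{k+1},\ \Delta_{k-1}\Bigr\},\qquad k\ge1.\tag{3.7}
$$

We claim that $\Delta_k\le\frac k{k+\theta}\Delta_{k+1}$ for all $k\ge0$. This is trivial for $k=0$. If it holds for $k-1$, then either $\Delta_k=0$ or $\Delta_{k-1}<\Delta_k$. In the first case there is nothing to prove, and in the second (3.7) gives the claim. Consequently,
$$
\Delta_k\le2\prod_{i=k}^\infty\frac i{i+\theta}=0 .
$$
Thus $\nu_t$ and $\nu_t'$ agree on $\mathcal A$. □

**Remark 3.4.** Proposition 3.3 is false for $\mathcal L^0$. Polarizing (3.4) with $\theta=0$ shows that the point mass at $M$ is a constant solution. Proposition 3.1 and Lemma 2.3 provide another solution started at $M$, under which Kendall's $\tau$ has mean $e^{-t}$.

### 3.3 The limit process

Let $J=\frac12\frac{\mathrm d}{\mathrm dx}\,x(1-x)\frac{\mathrm d}{\mathrm dx}$ be the generator of the Jacobi diffusion on $[0,1]$. Its transition kernels preserve the uniform law and each space of polynomials of bounded degree. On functions of $k$ variables, $J$ denotes the sum of the $k$ one-variable operators. Then
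$$
\mathcal L^{\boldsymbol\theta}=\mathcal L^0+\sum_j\theta_j\mathcal J_j,\qquad\mathcal J_j\langle\phi_1,\dots,\phi_d\rangle=\langle\phi_1,\dots,J\phi_j,\dots,\phi_d\rangle.\tag{3.8}
$$

For $\delta>0$, the *delayed scheme* uses the checkerboard rule in every round. In the rounds $\lfloor in\delta\rfloor$, $i\ge1$, this rule is followed by the kernel $e^{\theta\delta J}$.

Fix $t>0$ and a polynomial $\phi$. Let $\Phi_n$ and $\Phi_n^\delta$ be the random functions of Lemma 2.1 with $s=\lfloor nt\rfloor$, for the Bernstein rule and for the delayed scheme respectively. Both are built from the same $I_1,\dots,I_s$.

**Lemma 3.5.** *We have $\lim_{\delta\to0}\limsup_{n\to\infty}\operatorname E\|\Phi_n-\Phi_n^\delta\|^2=0$.*

*Proof.* It suffices to consider sequences with $\delta\to0$ and $n\delta\to\infty$. Start a bivariate chain at $M$, and let each coordinate follow either of the two schemes. Let $\nu_r^n$ be its law after $\lfloor nr\rfloor$ rounds, and let $F\in\mathcal A$.

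By Proposition 3.1, an ordinary round changes the mean of $F$ by the mean of $\mathcal L^{\boldsymbol\theta}F/n$, up to $o(1/n)$. Here $\theta_j=0$ in the delayed coordinates. A round of the form $\lfloor in\delta\rfloor$ adds the mean of $\theta\delta\,\mathcal J_jF$ for each delayed coordinate $j$, up to $O(\delta^2+1/n)$. These errors sum to $o(1)$ on bounded time intervals.

In particular, $|\nu^n_r(F)-\nu^n_{r'}(F)|\le K|r-r'|+o(1)$. By the Arzelà–Ascoli argument, every subsequence has a further subsequence along which $\nu^n_r$ converges weakly, locally uniformly in $r$, to a continuous family. By (3.8) and convergence of Riemann sums, that family solves (3.6). Proposition 3.3 shows that $\nu^n_t$ converges, to the same limit for every choice of the two schemes.

Now $\langle\cdot,\cdot\rangle_M$ is the inner product of $L^2$. By Lemma 2.1 with $F=\langle\phi,\phi\rangle$, the three quantities $\operatorname E\int\Phi_n^2$, $\operatorname E\int\Phi_n\Phi_n^\delta$ and $\operatorname E\int(\Phi_n^\delta)^2$ therefore have a common limit. □

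**Theorem 3.6.** *For every $d\ge2$ and every integer $\theta\ge1$, there is a Feller process $(\mathbb D_t)_{t\ge0}$ on $\mathcal C_d$, with continuous paths and a generator extending $\mathcal L$ on $\mathcal A$, such that the following hold.*

(i) *If $\mathbb C_{n,0}=\mathbb D_0=C$, then $(\mathbb C_{n,\lfloor nt\rfloor})_{t\ge0}$ converges in law to $(\mathbb D_t)_{t\ge0}$ in the Skorokhod space.*

(ii) *The process has a unique stationary law. If $\mathbb D_\infty$ has this law and $s_n/n\to\infty$, then $\mathbb C_{n,s_n}$ converges in law to $\mathbb D_\infty$, whatever the initial copulas.*

*Proof.* Fix $t>0$, and take $\delta=t/N$ with $N$ an integer. Let $T_n^\delta$ be the transition operator of $\lfloor nt\rfloor$ rounds with all coordinates delayed. It is a product of $N$ factors $(P_n^\#)^{s}H_\delta$ with $s/n\to\delta$, where $H_\delta$ applies $e^{\theta\delta J}$ to every coordinate. The contraction $H_\delta$ preserves $\mathcal A$, and hence continuity. By Lemma 2.3, $T_n^\delta F$ converges uniformly as $n\to\infty$.

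Let $F=\langle\phi_1,\dots,\phi_d\rangle$ with polynomials $|\phi_j|\le1$, and let $\Phi_{n,j}$ and $\Phi^\delta_{n,j}$ correspond to $\phi_j$. Lemma 2.1 and uniformity of the margins give
$$
\sup_{C}\bigl|P_n^{\lfloor nt\rfloor}F(C)-T_n^\delta F(C)\bigr|\le\sum_j\operatorname E\|\Phi_{n,j}-\Phi^\delta_{n,j}\|_1 .
$$
By Lemma 3.5, $P_n^{\lfloor nt\rfloor}F$ is uniformly Cauchy. By density, it has a uniform limit $T_tF$ for every continuous $F$.

For $F\in\mathcal A$, Proposition 3.1 gives $\|P_nF-F\|_\infty\le K/n$. Hence $(T_t)$ is a strongly continuous semigroup of positive contractions that fix the constants. Summing the increments also gives $T_tF-F=\int_0^tT_s\mathcal LF\,\mathrm ds$. On a compact metric space, strong convergence of transition operators to a Feller semigroup implies convergence of the chains in the Skorokhod space [6, Chapter 4, Theorem 2.12]. This proves (i).

One round moves $C$ by at most $(d+1)\|G_n-C\|_\infty+d/n+d/(2\sqrt m)$, where $G_n$ is the empirical distribution function of the sample; the last term comes from [16, Lemma 3.2]. By Hoeffding's inequality on a finite grid, this exceeds a given $\varepsilon>0$ with exponentially small probability, uniformly in $C$. So the largest of $O(n)$ jumps tends to zero in probability, and the limit has continuous paths.

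For $F\in\mathcal A$, Proposition 2.2 gives $\max T_tF-\min T_tF\le Ke^{-2\theta t}$. The intervals $[\min T_tF,\max T_tF]$ decrease with $t$. Thus $T_tF$ tends uniformly to a constant, for every continuous $F$, and these constants define the unique stationary law. Finally, for $s_n\ge nt$, the values of $P_n^{s_n}F$ lie between the extremes of $P_n^{\lfloor nt\rfloor}F$. Letting $n\to\infty$ and then $t\to\infty$ proves (ii). □

## 4 The equilibrium copula

Stationarity and polynomial approximation give
$$
\operatorname E\,\mathcal LF_f(\mathbb D_\infty)=0,\qquad f\in C^2(([0,1]^d)^k).\tag{4.1}
$$
The bivariate margins of the chain are themselves bivariate chains. Hence every bivariate margin of $\mathbb D_\infty$ has the equilibrium law for $d=2$.

### 4.1 Singularity

**Proposition 4.1.** *For $d=2$, the copula $\mathbb D_\infty$ is almost surely singular with respect to Lebesgue measure.*

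*Proof.* Let $p(\boldsymbol x)=\pi^{-1}(1+|\boldsymbol x|^2)^{-2}$. This is a probability density on $\mathbb R^2$ whose first and second derivatives are bounded by $Kp$. For $\boldsymbol z\in(0,1)^2$ and $0<\varepsilon\le1$, put $f(\boldsymbol u)=\varepsilon^{-2}p\{(\boldsymbol u-\boldsymbol z)/\varepsilon\}$ and $\ell(C)=\int f\,\mathrm dC$. Summing (3.2) and (4.1) over the exponential series gives
$$
\operatorname E\bigl[\{e^{-\ell}(\tfrac12\sigma_f^2-\mathcal L\ell)\}(\mathbb D_\infty)\bigr]=0.\tag{4.2}
$$
For every copula, $\varepsilon|\tilde f_j|\le K\ell$ and $\varepsilon^2(\sigma_f^2+|\mathcal L\ell|)\le K(\ell+\ell^2)$. So the integrand of (4.2), multiplied by $\varepsilon^2$, is uniformly bounded.

Fix a copula $C$, and let $c$ be the density of its absolutely continuous part. For almost every $\boldsymbol z$, the measure $\mathrm dC-c(\boldsymbol z)\,\mathrm d\boldsymbol u$ has variation $o(r^2)$ on the disc of radius $r$ around $\boldsymbol z$. Since $p$ is radially decreasing and integrable, at such a point
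$$
\int w(\boldsymbol u)\,\varepsilon^{-2}q\{(\boldsymbol u-\boldsymbol z)/\varepsilon\}\,\mathrm dC(\boldsymbol u)\to w(\boldsymbol z)\,c(\boldsymbol z)\int q,\qquad\varepsilon\to0,
$$
whenever $|q|\le Kp$ and $w$ is bounded and continuous at $\boldsymbol z$.

Taking $q=p$ and $q=p^2$ gives $\ell\to c(\boldsymbol z)$ and $\varepsilon^2\operatorname{Var}f(\boldsymbol U)\to c(\boldsymbol z)\int p^2$. The derivatives of $p$ have integral zero, and the coefficients of (3.1) are continuous when $k=1$. Hence $\varepsilon^2\mathcal L\ell\to0$. Likewise, $\varepsilon\tilde f_j(y)\to0$ boundedly for $y\ne z_j$, so that $\varepsilon^2\sigma_f^2\to c(\boldsymbol z)\int p^2$.

Multiply (4.2) by $\varepsilon^2$, integrate over $\boldsymbol z$, and apply dominated convergence. We obtain $\operatorname E\int c\,e^{-c}=0$, where $c$ now belongs to $\mathbb D_\infty$. Thus $c=0$ almost everywhere. □

### 4.2 Conditional distributions

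**Proposition 4.2.** *Let $d=2$, and let $\mathbb D_\infty(\cdot\mid u)$ be the conditional law of the second coordinate given the first. Almost surely, for almost every $u$, this law vanishes on all sets of Hausdorff dimension less than one.*

*Proof.* Fix $0<\alpha<1$ and an open interval $B$ with closure in $(0,1)$. Let $\chi\ge0$ be smooth, compactly supported in $(0,1)^4$, and equal to one on $B^4$. Put $\lambda(u)=2\arcsin\sqrt u$, so that $u(1-u)\lambda'(u)^2=1$. For two points $(u,v)$ and $(u',v')$ and for $0<\varepsilon\le1$, define
$$
\xi=\lambda(u)-\lambda(u'),\quad\eta=\lambda(v)-\lambda(v'),\quad a=(\xi^2+\varepsilon^2)^{1/2},\quad\zeta=a+\mathrm i\eta,\quad w=\frac{\operatorname{Re}\zeta^{1-\alpha}}{1-\alpha}.
$$
We apply (4.1) with $k=2$ and $f=\chi w$.

On the support of $\chi$, we have $\int\{\lambda'(u)h(u,y)-\lambda'(u')h(u',y)\}^2\,\mathrm dy\le K|\xi|$, and similarly for $\eta$. Bounding the mixed term by the Cauchy–Schwarz inequality, we find that the integrand in (3.1) is
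$$
\theta\chi\,(w_{\xi\xi}+w_{\eta\eta})+O\bigl(1+|\nabla w|+|\xi w_{\xi\xi}|+|\xi\eta|^{1/2}|w_{\xi\eta}|+|\eta w_{\eta\eta}|\bigr),
$$
uniformly in $C$ and $\varepsilon$. Here $|\nabla w|\le|\zeta|^{-\alpha}$ and $|w_{\xi\xi}|\le a''|\zeta|^{-\alpha}+|\zeta|^{-\alpha-1}$, where $a''=\varepsilon^2/a^3$. The other second derivatives are bounded by $|\zeta|^{-\alpha-1}$. The remainder is therefore $O(|u-u'|^{-\alpha})$. Its integral is bounded, because $u$ and $u'$ are independent and uniform.

Put $\omega=\arg\zeta\in(-\pi/2,\pi/2)$. Since $1-a'^2=aa''$ and $\cos\omega\le\cos\alpha\omega$,
$$
w_{\xi\xi}+w_{\eta\eta}=a''|\zeta|^{-\alpha}\bigl[\cos\alpha\omega+\alpha\cos\omega\cos\{(1+\alpha)\omega\}\bigr]\ge(1-\alpha)\cos(\alpha\pi/2)\,a''|\zeta|^{-\alpha}.
$$
It follows from (4.1) that, for $\varepsilon\le r\le1$,
$$
\operatorname E\int_{B^4}\frac{\mathbf 1\{|u-u'|\le\varepsilon\}}{2\varepsilon}\,(r+|v-v'|)^{-\alpha}\,\mathrm d\mathbb D_\infty^{\otimes2}\le K,
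$$
with $K$ independent of $\varepsilon$ and $r$.

For almost every $u$, the average of $\mathbb D_\infty(\cdot\mid u')$ over $|u'-u|\le\varepsilon$ converges weakly to $\mathbb D_\infty(\cdot\mid u)$. Let $\varepsilon\to0$ using Fatou's lemma, and then let $r\to0$. This gives
$$
\operatorname E\int_B\iint_{B^2}|v-v'|^{-\alpha}\,\mathbb D_\infty(\mathrm dv\mid u)\,\mathbb D_\infty(\mathrm dv'\mid u)\,\mathrm du<\infty .
$$
A measure with finite $\alpha$-energy vanishes on sets of dimension less than $\alpha$ [7, Chapter 4]. To finish, let $\alpha\uparrow1$ and $B\uparrow(0,1)$ along sequences. □

### 4.3 Dimension

The covering by ancestors in the next proof follows the idea of [2, 3].

**Proposition 4.3.** *For every $d$, the copula $\mathbb D_\infty$ is almost surely carried by a set of Hausdorff dimension at most two.*

*Proof.* For $0<t\le1$, define
$$
\Lambda_t(C)=\inf_S\Bigl\{t\,|S|+t^{-1}\int\operatorname{dist}(\boldsymbol u,S)^2\,\mathrm dC(\boldsymbol u)\Bigr\},
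$$
where $S$ runs over the nonempty finite subsets of $[0,1]^d$. This function is continuous, since the integrands are uniformly Lipschitz. Let $s_n/n\to\infty$ and $r=\lceil nt\rceil$. Take for $S$ the ancestors, $r$ generations back, of the sample on which $\mathbb C_{n,s_n}$ is based.

The expected number of parents of $j$ points is $n\{1-(1-1/n)^j\}\le j-j(j-1)/(3n)$. If $1+y_l$ is the expected number of ancestors $l$ generations back, then $y_{l+1}\le y_l-y_l^2/(3n)$. Hence $\operatorname E|S|\le1+3n/r$.

Draw a point from $\mathbb C_{n,s_n}$ and fix a coordinate. Let $X_0,X_1,\dots$ be the values of this coordinate at the point and its successive ancestors. Within a generation, the pairs formed by the parent's rank and the child's value are independent, identically distributed, and independent of earlier generations. Given the child's value $x$, the block number $r'$ of the parent's rank is one plus a Binomial$(m-1,x)$ variable. The rank thus has mean $(n-\theta)x+(\theta+1)/2$. The parent's value is the corresponding order statistic of an independent uniform sample. Therefore
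$$
\operatorname E(X_{l+1}-\tfrac12\mid X_0,\dots,X_l)=\frac{n-\theta}{n+1}\,(X_l-\tfrac12).
$$
Each $X_l$ is uniform, so $\operatorname E(X_0-X_{r+1})^2\le(1+\theta)(r+1)/(6n)$. By Theorem 3.6(ii),
$$
\operatorname E\Lambda_t(\mathbb D_\infty)\le4+d(1+\theta)/6 .
$$

By Fatou's lemma, $\Lambda_t(\mathbb D_\infty)$ is almost surely bounded along a subsequence of $t=2^{-i}$. Fix $0<\epsilon<1/2$. Along that subsequence, $O(1/t)$ balls of radius $t^{1/2-\epsilon}$ cover all but $O(t^{2\epsilon})$ of the mass. By the Borel–Cantelli lemma, $\mathbb D_\infty$ is carried by a set of dimension at most $(1/2-\epsilon)^{-1}$. Intersect these sets along a sequence $\epsilon\to0$. □

**Theorem 4.4.** *For every $d\ge2$ and $\theta\ge1$, the law of $\mathbb D_\infty$ is not a point mass, and almost surely the following hold.*

(i) *$\mathbb D_\infty$ and all its bivariate margins are singular.*

(ii) *$\mathbb D_\infty$ is carried by a set of Hausdorff dimension two and vanishes on every set of smaller dimension.*

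(iii) *The conditional law of any coordinate, given almost any value of another one, is singular and has no atoms.*

*Proof.* A copula with a singular margin is singular, so (i) follows from Proposition 4.1. Part (iii) follows from Propositions 4.1 and 4.2 and Fubini's theorem.

If a planar set has dimension less than two, then almost all its vertical sections have dimension less than one [7, Chapter 7]. By Proposition 4.2, it is null for the bivariate margin. Projections do not increase dimension, so (ii) follows from Proposition 4.3.

Finally, suppose that the bivariate equilibrium were a fixed copula $C$. The chain commutes with each reflection $u_j\mapsto1-u_j$, so $C$ would be invariant under both. Then $f=(u_1-\frac12)(u_2-\frac12)$ would be uncorrelated with every function of one coordinate, whence $\sigma_f^2(C)\ge\operatorname{Var}f(\boldsymbol U)>0$. But (3.2) and (4.1) force $\sigma_f^2(C)=0$. □

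**Corollary 4.5.** *Let $\mathbb C_{n,0}=C$ be any copula. Then $\mathbb C_{n,s_n}\to C$ in probability if and only if $s_n=o(n)$.*

*Proof.* Sufficiency follows from Theorem 3.6(i) and continuity of the paths. Conversely, suppose that the fit is consistent and that $s_n/n\to t\in(0,\infty]$ along a subsequence. Then $\mathbb D_t=C$ almost surely. If $t$ is finite, the Markov property gives $\mathbb D_{lt}=C$ for all integers $l\ge1$. In either case the stationary law is a point mass, contrary to Theorem 4.4. □

## 5 Concluding remarks

Repeated refitting of the empirical beta copula leads neither to independence nor to perfect dependence between two coordinates. On the scale of $n$ rounds, the original dependence is forgotten exponentially fast and is replaced by a random, singular one. This happens even when the original variables are independent.

Degrees proportional to $n$ are what produce this balance, and heavier smoothing removes it. To see this, let $f$ be a nonconstant product of Legendre polynomials and $\ell(C)=\int f\,\mathrm dC$. Then $\sum_j\mathcal J_j\ell^2$ is a negative multiple of $\ell^2$, and (3.8) and (4.1) give $\operatorname E\ell^2(\mathbb D_\infty)=O(1/\theta)$. Hence the equilibrium tends to $\Pi$ as $\theta\to\infty$.

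Several questions remain. We have no closed form for the equilibrium and no rate of convergence in $n$. For $d\ge3$, the limit exists and its generator extends $\mathcal L$, but we have not shown that $\mathcal L$ alone determines it. A pathwise construction would also be of interest, perhaps starting from the flows of Bertoin and Le Gall [1], in which the covariance $x\wedge x'-xx'$ also appears.

## Appendix: Proof of Lemma 3.2

Write $h_{ab}=h(x_a,x_b)$ and $w_a=x_a(1-x_a)$. For $\phi,\chi\in C_c^\infty$, put
$$
\mathcal E(\phi,\chi)=-\int\chi\,L\phi=\frac12\int\nabla\chi^{\mathsf T}g\nabla\phi-\frac12\sum_{a\ne b}\int h_{ab}\,\chi\,\partial_a\phi+\frac{k(k-1)}4\int\phi\chi .
$$

*Boundedness on $V$.* The first term is bounded by (3.5), and the third is clearly bounded. For the second, put $\sigma=x_a+x_b$ and note that $h_{ab}^2/w_a\le2/\sigma+2/(2-\sigma)$. The vector field with components $w_a/\sigma$ and $w_b/\sigma$ in directions $a$ and $b$ has divergence at least $1/\sigma-2$. Since $w_a+w_b\le\sigma$, integration by parts gives
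$$
\int\frac{\chi^2}\sigma\le2\|\chi\|^2+2\Bigl(\int\frac{\chi^2}\sigma\Bigr)^{1/2}\mathcal D(\chi)^{1/2}.
$$
Thus $\int\chi^2/\sigma\le4\{\|\chi\|^2+\mathcal D(\chi)\}$. By reflection, the same bound holds with $2-\sigma$ in place of $\sigma$. The Cauchy–Schwarz inequality now shows that $\mathcal E$ extends to a bounded form on $V$.

*Generation and (i).* By (3.4), $A$ and $\Theta_{ab}$ are bounded on $V$, and $2\mathcal E(\phi,\phi)\ge\theta\mathcal D(\phi)$. So $\mathcal E$ is densely defined, accretive, continuous and closed. The operator associated with such a form generates an analytic contraction semigroup [14, Chapter 1]. Identity (3.4) extends by continuity.

*Proof of (ii).* Let $\phi^*=\max\{-1,\min(\phi,1)\}$. By the invariance criterion for closed convex sets [14, Theorem 2.2], it suffices that $\phi^*\in V$ and $\mathcal E(\phi^*,\phi-\phi^*)\ge0$ for all $\phi\in V$. Truncation preserves $V$, and $\nabla\phi^*=\mathbf 1\{|\phi|<1\}\nabla\phi$. Hence the first two terms of $\mathcal E(\phi^*,\phi-\phi^*)$ vanish, and the third is nonnegative.

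*Proof of (iii).* The matrix $g$ is Lipschitz and locally uniformly elliptic in the open cube, and the lower-order coefficients are bounded. By interior regularity [11, Theorem 8.8], every $\phi\in\operatorname{Dom}(L)$ belongs to $H^2_{\mathrm{loc}}$.

Choose a smooth, compactly supported $z:\mathbb R\to[0,1]$ with $z(0)=1$. Put $z_\varepsilon(x)=z[\varepsilon\log\{x/(1-x)\}]$ and $\chi_\varepsilon=\prod_az_\varepsilon(x_a)$. With $w=x(1-x)$, a change of variables gives
$$
\int_0^1\bigl\{w\,z_\varepsilon'^2+|(wz_\varepsilon')'|+w\,|z_\varepsilon'|\bigr\}\,\mathrm dx=O(\varepsilon).
$$
The operator $L_1=L+k(k-1)/4$ can be written as
$$
L_1=\frac{1+\theta}2\sum_a\partial_aw_a\partial_a+\frac12\sum_{a\ne b}g_{ab}\,\partial_a\partial_b+\sum_{a\ne b}h_{ab}\,\partial_a .
$$
For $a\ne b$, we have $|g_{ab}|\le(w_aw_b)^{1/2}$ and $\int_0^1|h_{ab}|\,\mathrm dx_b=2w_a$. Hence $\|L_1\chi_\varepsilon\|_1+\mathcal D(\chi_\varepsilon)=O(\varepsilon)$.

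For bounded $\phi\in\operatorname{Dom}(L)$, it follows that $\chi_\varepsilon\phi\to\phi$ in $V$ and that
$$
L(\chi_\varepsilon\phi)=\chi_\varepsilon L\phi+\phi\,L_1\chi_\varepsilon+\nabla\chi_\varepsilon^{\mathsf T}g\nabla\phi\to L\phi\quad\text{in }L^1 .
$$
Each $\chi_\varepsilon\phi$ is a bounded, compactly supported $H^2$ function. Mollifying it gives the required sequence. □

## References

[1] J. Bertoin and J.-F. Le Gall, Stochastic flows associated to coalescent processes II: Stochastic differential equations, *Ann. Inst. H. Poincaré Probab. Statist.* 41 (2005) 307–333.

[2] D. A. Dawson and K. J. Hochberg, The carrying dimension of a stochastic measure diffusion, *Ann. Probab.* 7 (1979) 693–703.

[3] D. A. Dawson and K. J. Hochberg, Wandering random measures in the Fleming–Viot model, *Ann. Probab.* 10 (1982) 554–580.

[4] M. M. Derriennic, Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés, *J. Approx. Theory* 31 (1981) 325–343.

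[5] G. Diaz Ramos, L. Luzi, D. Basu Mallick and R. Baraniuk, Stable and privacy-preserving synthetic educational data with empirical marginals: A copula-based approach, arXiv:2604.04195 (2026).

[6] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[7] K. Falconer, *Fractal Geometry*, 2nd ed., Wiley, 2003.

[8] V. Féray and K. Rivera-Lopez, The permuton limit of random recursive separable permutations, arXiv:2306.04278 (2023).

[9] V. Féray and K. Rivera-Lopez, Up-down chains and scaling limits: Application to permuton- and graphon-valued diffusions, arXiv:2512.20338 (2025).

[10] W. H. Fleming and M. Viot, Some measure-valued Markov processes in population genetics theory, *Indiana Univ. Math. J.* 28 (1979) 817–843.

[11] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[12] A. Kiriliouk, J. Segers and H. Tsukahara, Resampling procedures with empirical beta copulas, in *Pioneering Works on Extreme Value Theory*, Springer, 2021, 27–53.

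[13] Y. Le Jan and O. Raimond, Integration of Brownian vector fields, *Ann. Probab.* 30 (2002) 826–873.

[14] E. M. Ouhabaz, *Analysis of Heat Equations on Domains*, Princeton University Press, 2005.

[15] A. Sancetta and S. Satchell, The Bernstein copula and its applications to modeling and approximations of multivariate distributions, *Econometric Theory* 20 (2004) 535–562.

[16] J. Segers, M. Sibuya and H. Tsukahara, The empirical beta copula, *J. Multivariate Anal.* 155 (2017) 35–51.

[17] I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson and Y. Gal, AI models collapse when trained on recursively generated data, *Nature* 631 (2024) 755–759.
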